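# Sharp Locality for Wasserstein-Approximate Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing in Gaussian process models is affordable because of locality: the best Gaussian fit to a tilted distribution can be found from a low-dimensional marginal. Zhang et al. introduced quantile propagation (QP) and stated, as their central theorem, that the Euclidean $L_2$ Wasserstein distance (WD) has this property. We show that the statement is false in general, and we determine exactly when locality holds. For every ground norm, every order $p\in[1,\infty)$ and sites of every dimension, the $L_p$ WD is local for all likelihoods if and only if the regression projector of the cavity has norm one. Hence QP and its $L_p$ and multivariate extensions are exact joint Wasserstein projections in the Mahalanobis norm of the current approximation. For the Euclidean $L_2$ WD and any non-Gaussian scalar site, the exact projection shrinks the expectation propagation covariance on precisely a Krylov space of the cavity covariance. In probit classification the exact site precision therefore generically has full rank.

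## 1 Introduction

Gaussian process (GP) models with non-Gaussian likelihoods require approximate inference. Expectation propagation (EP) [1, 2] treats one likelihood term at a time. It multiplies a Gaussian *cavity* by that term and fits a Gaussian to the resulting *tilted* distribution in Kullback–Leibler (KL) divergence. The fit is posed over all $N$ latent values, but it can be computed from one marginal. This is the *locality property* [3].

Zhang, Walder, Bonilla, Rizoiu and Xie [4] proposed quantile propagation (QP), which fits that marginal in the $L_2$ Wasserstein distance (WD). They proved that the QP variance update is at most that of EP. Their central result [4, Theorems 3 and 4] states that the marginal fit also minimizes the joint Euclidean $L_2$ WD. They left the study of other orders $p$ to future work.

Unlike the KL divergence, the WD depends on a norm on the latent space. We show that this norm decides whether locality holds, and that the Euclidean norm almost never gives it.

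**Contributions.** First, in Section 4, we study the exact Euclidean $L_2$ projection. We prove a matrix version of the variance inequality of [4] and find all its directions of equality. It follows that [4, Theorem 3] fails for *every* non-Gaussian tilted distribution once the site variable is correlated with another latent value under the cavity.

Second, in Section 5, we prove our main theorem, a necessary and sufficient condition for locality that covers all norms, all finite orders and all site dimensions. It supplies norms in which QP is an exact joint projection.

Finally, in Section 6, we show that the Euclidean failure can be large. In a probit model, the QP update is at distance at least of order $N^{1/6}$ from the tilted distribution, while the EP update stays at bounded distance.

## 2 Related Work

Seeger [3] gives an account of locality for EP. We know of no Wasserstein locality theorem for message passing other than the one stated in [4]. Its proof implicitly restricts the couplings to bicausal ones, which are studied in adapted transport [5] and are related to the subspace detours of Muzellec and Cuturi [6].

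The univariate $L_2$-nearest Gaussian underlies the normality test of del Barrio et al. [7]. Wang and Wei [8] study the multivariate problem. They show that moment matching does not solve it and that even the eigenvectors of the covariance can change.

Brennan et al. [9] show that a low-dimensional tilt of a standard Gaussian is reached by a map that moves only the informed coordinates. The sufficiency half of our main theorem is an elementary argument in the same spirit; most of the work lies in necessity.

The closest result to Section 4 is due to Baptista, Hosseini and Hsu [10, Theorem 3.9 and Example 3.10]. They show that optimal transport between Gaussians that differ by a low-rank perturbation is governed by an invariant subspace, whose dimension can exceed the rank of the perturbation. They note that the span of the displacement appears to be open for general targets. The role of invariant subspaces is thus already present in their work. Our result concerns non-Gaussian targets and an unknown optimal Gaussian. Its proof also determines their span for scalar sites in finite dimension (Appendix A).

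## 3 Prerequisites

### 3.1 Gaussian Process Models

We consider posteriors on $\mathbb R^N$ proportional to $\mathcal N(f\,|\,0,K)\prod_i\ell_i(B_if)$, where $K\succ0$ and each $B_i$ has full row rank. The setting of [4] is that of *coordinate sites*, $B_i=e_i^{\mathsf T}$ for $i=1,\dots,N$.

### 3.2 Expectation Propagation

EP replaces each $\ell_i(B_if)$ by a *site function*, the exponential of a quadratic in $B_if$. This gives a Gaussian approximation $q$. Fix one site, drop its index, and let $k$ be the rank of $B$. Removing its site function from $q$ leaves the cavity $\gamma=\mathcal N(m,S)$, where we assume $S\succ0$. The tilted distribution is $\tilde q(f)\propto\ell(Bf)\gamma(f)$.

Define the *regression projector* and its two subspaces by
$$P=SB^{\mathsf T}(BSB^{\mathsf T})^{-1}B,\qquad V=\operatorname{range}P,\qquad H=\ker P=\ker B .$$
Since $PS(I-P)^{\mathsf T}=0$, the vectors $Pf$ and $(I-P)f$ are independent under $\gamma$. Let $\gamma_H$ be the law of the latter, a nondegenerate Gaussian on $H$. Because $BP=B$, tilting changes only the law of $Pf$. Therefore
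$$\tilde q=\alpha*\gamma_H ,$$
where $\alpha$ is the law of $Pf$ under $\tilde q$ and $*$ denotes convolution.

**Definition 1.** A Gaussian is *local* if it equals $\beta*\gamma_H$ for some Gaussian $\beta$ on $V$.

Equivalently, its conditional law given $Bf$ is that of the cavity. In the nondegenerate case this means that its ratio to $\gamma$ is a function of $Bf$. The EP update $q_{\rm EP}$ has the mean and covariance of $\tilde q$, and it is local.

### 3.3 Wasserstein Distance

For a norm $\|\cdot\|$ on $\mathbb R^N$ and $p\in[1,\infty)$, let $\mathrm W_p^p(\mu,\nu)=\min\mathbb E\|X-Y\|^p$, where the minimum is over all couplings $X\sim\mu$, $Y\sim\nu$. We write $|\cdot|$ for the Euclidean norm and $\|P\|\ge1$ for the operator norm induced by $\|\cdot\|$. A likelihood is *admissible* if $\tilde q$ is normalizable and has a finite $p$th moment.

A *nearest Gaussian* to $\mu$ minimizes $\mathrm W_p(\mu,\cdot)$ over all Gaussians, including degenerate ones. One exists because, for standard normal $Z$, the distance to the law of $a+GZ$ is continuous and coercive in $(a,G)$.

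**Definition 2.** A *marginal update* is a Gaussian $\beta*\gamma_H$, where $\beta$ is a nearest Gaussian to $\alpha$ within the normed space $V$.

This is a $k$-dimensional computation. For $k=1$ it does not depend on the norm. For $k=1$ and $p=2$ it is the QP update $q_{\rm QP}$.

We use two standard facts. On the line, the monotone coupling is optimal for all $p\ge1$. In higher dimensions we have Brenier's theorem.

**Proposition 1** [11, Theorem 2.12]. *Let $\mu,\nu$ have densities and finite second moments. The optimal coupling for the cost $|x-y|^2$ satisfies $X=\nabla\varphi(Y)$ and $Y=\nabla\varphi^*(X)$ almost surely, for a convex function $\varphi$ with conjugate $\varphi^*$.*

## 4 The Euclidean Projection

In this section the norm is Euclidean, $p=2$ and $B=b^{\mathsf T}$. Let
$$\mathcal K=\operatorname{span}\{b,Sb,\dots,S^{N-1}b\}$$
be the Krylov space, the smallest $S$-invariant subspace that contains $b$.

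### 4.1 Properties of the Covariance Update

**Theorem 1.** *Let $\ell$ be admissible and let $\tilde q$ be non-Gaussian, with covariance $C$. Every nearest Gaussian to $\tilde q$ has the mean of $\tilde q$, and its covariance $\Sigma$ satisfies*
$$0\prec\Sigma\preceq C,\qquad \operatorname{range}(C-\Sigma)=\mathcal K .$$

*Proof.* See Appendix A. ∎

The case $N=1$ is the variance comparison [4, Theorem 2]. In general, the variance of $u^{\mathsf T}f$ is strictly below its EP value unless $u\perp\mathcal K$. This exceptional subspace does not depend on the likelihood.

### 4.2 Rank of the Site Function

The EP site precision $\tau$ is defined by $C^{-1}=S^{-1}+\tau bb^{\mathsf T}$. The site precision of a nearest Gaussian is the matrix $\Lambda=\Sigma^{-1}-S^{-1}$.

**Corollary 1.1.** *Under the assumptions of Theorem 1, $\Lambda-\tau bb^{\mathsf T}$ is positive semidefinite with range $\mathcal K$. A nearest Gaussian is local if and only if $b$ is an eigenvector of $S$. If $\ell$ is log-concave, then $\operatorname{rank}\Lambda=\dim\mathcal K$.*

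*Proof.* The symmetric matrices $C^{-1}$ and $C-\Sigma$ preserve $\mathcal K$. So $C$ and $\Sigma$ are block diagonal on $\mathcal K\oplus\mathcal K^\perp$. They agree on $\mathcal K^\perp$, and $\Sigma\prec C$ on $\mathcal K$. Inverting gives the first claim.

A local Gaussian has $\Lambda\in\mathbb R\,bb^{\mathsf T}$, which forces $\dim\mathcal K=1$. Conversely, if $\dim\mathcal K=1$, then $\mathcal K=V$. The nearest Gaussian then differs from $q_{\rm EP}$ only in its variance along $V$, so it is local.

For log-concave $\ell$, we use the Brascamp–Lieb inequality [12]: a log-concave tilt of a univariate Gaussian cannot have larger variance than that Gaussian. Hence $\tau\ge0$, and the last claim follows from the first. ∎

For $b=e_i$, the eigenvector condition says that $f_i$ is independent of all other latent values under the cavity.

**Corollary 1.2.** *Take a squared exponential kernel, a probit likelihood and $b=e_i$. For almost every choice of inputs, $\Lambda$ has rank $N$ when the cavity is the prior, and also for almost every choice of nonnegative precisions at the other sites.*

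*Proof.* The probit likelihood is log-concave and is not the exponential of a quadratic. It therefore suffices to show that $\det[e_i,Se_i,\dots,S^{N-1}e_i]\ne0$.

For $S=K$ this determinant is analytic in the inputs. Space the inputs equally along a line, with $x_i$ at one end. Up to a scalar, $K=I+\varepsilon A+O(\varepsilon^4)$, where $A$ is the adjacency matrix of a path and $\varepsilon\to0$ as the spacing grows. The Krylov space of $K$ is that of $(K-I)/\varepsilon$, which tends to $A$. The vectors $e_i,Ae_i,\dots,A^{N-1}e_i$ are independent, since each reaches one new vertex. So the determinant is nonzero for some inputs, hence for almost all.

For such inputs the determinant is a rational function of the other site precisions, and it is nonzero when they all vanish. It is thus nonzero almost everywhere. ∎

## 5 Locality Property

### 5.1 Review: The Earlier Argument

For EP, locality follows from the chain rule for the KL divergence. The proof in [4] relies on an analogous rule for the WD. Step (b) of its Appendix F.2 assumes that, given the pair $(X_i,Y_i)$, the remaining coordinates of $X$ have law $\tilde q(\,\cdot\,|X_i)$, and likewise for $Y$.

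A general coupling need not have this property, because $Y_i$ may carry information about the other coordinates of $X$. The step therefore yields only an upper bound on the WD. Corollary 1.1 shows that the conclusion itself fails. The univariate formulas and the experiments of [4] do not depend on this step.

### 5.2 Characterization of Locality

**Theorem 2 (Locality).** *Fix any norm on $\mathbb R^N$, any $p\in[1,\infty)$, a cavity $\gamma$ and a site matrix $B$ of any rank $k$. The following are equivalent.*

*(a) $\|P\|=1$.*

*(b) For every admissible likelihood, every marginal update is a nearest Gaussian to $\tilde q$.*

*(c) For every smooth likelihood with values in $(0,1)$, at least one nearest Gaussian to $\tilde q$ is local.*

*If (a) holds and the norm is strictly convex, then every nearest Gaussian is a marginal update. Whether or not (a) holds, every marginal update satisfies*
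$$\mathrm W_p(\tilde q,\beta*\gamma_H)\le\|P\|\min_{\nu\ \mathrm{Gaussian}}\mathrm W_p(\tilde q,\nu).\tag{1}$$
*For $p=k=1$, the constant $\|P\|$ is optimal for each norm and each cavity.*

*Proof.* See Appendix B. ∎

Condition (a) does not involve $p$, so locality for one order implies it for all orders. By (c), when (a) fails no other local update rule can be exact for all likelihoods either.

### 5.3 Choice of Norm

The $L_p$ WDs of [4] use the ground norm $\|f\|_p=(\sum_j|f_j|^p)^{1/p}$. The next corollary settles locality for all of them.

**Corollary 2.1.** *For the site $e_i^{\mathsf T}$ and the norm $\|\cdot\|_r$ with $1\le r<\infty$, the conditions of Theorem 2 hold if and only if $S_{ji}=0$ for all $j\ne i$. For $r=\infty$ they hold if and only if $|S_{ji}|\le S_{ii}$ for all $j$.*

*Proof.* Here $Pf=f_i\,Se_i/S_{ii}$, so $\|P\|=\|Se_i\|_r/S_{ii}$. ∎

There is, however, always a norm that works for all sites at once.

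**Corollary 2.2.** *Let $Q$ be the covariance of the current approximation $q$. In the norm $(f^{\mathsf T}Q^{-1}f)^{1/2}$, the nearest Gaussians are exactly the marginal updates, at every site and for every $p$.*

*Suppose the sites are coordinate sites and no permutation makes $K$ block diagonal. Then, up to scale, this is the only inner product norm that satisfies (a) at every site.*

*Proof.* A nonzero projector has norm one in an inner product norm exactly when it is orthogonal. We have $Q^{-1}=S^{-1}+B^{\mathsf T}TB$, where $T$ is the current site precision. For $h\in H$ this gives $h^{\mathsf T}Q^{-1}SB^{\mathsf T}=0$. Thus $H$ and $V$ are orthogonal, and Theorem 2 gives the first claim.

For coordinate sites, the same orthogonality shows that $V=\operatorname{span}\{Qe_i\}$ at site $i$. An inner product with matrix $M$ therefore works at all sites exactly when $D=MQ$ is diagonal. Symmetry of $M=DQ^{-1}$ gives $(D_{ii}-D_{jj})(Q^{-1})_{ij}=0$. Off the diagonal $Q^{-1}$ agrees with $K^{-1}$, whose graph of nonzero entries is connected. So $D$ is a multiple of $I$. ∎

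This norm changes during the iteration. For some priors a fixed norm suffices.

**Corollary 2.3.** *Suppose the sites are coordinate sites with nonnegative precisions, and $K^{-1}$ is diagonally dominant. Then every marginal update is a nearest Gaussian in the norm $\|\cdot\|_\infty$, for every $p$.*

*Proof.* For $\varepsilon>0$ the matrix $S^{-1}+\varepsilon I$ is strictly diagonally dominant. If $(S^{-1}+\varepsilon I)x=e_i$, then row $j\ne i$ gives $|x_j|<\|x\|_\infty$. Hence $\|x\|_\infty=|x_i|$. Let $\varepsilon\to0$ and apply Corollary 2.1. ∎

This covers every prior whose precision is a graph Laplacian plus a positive diagonal matrix.

**Benefits of the Characterization.** The QP algorithm needs no modification: by Corollary 2.2, each of its steps solves a joint Wasserstein problem exactly. The same holds for marginal updates of any order and for likelihoods that involve several latent values.

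## 6 Binary Classification Example

In the Euclidean WD, QP can be worse than EP by an unbounded factor.

**Proposition 2.** *There are constants $c_1,c_2>0$ with the following property. For each $N\ge3$ there are $N$ distinct inputs such that, with the unit-amplitude squared exponential kernel and the probit likelihood, the first update from the prior satisfies*
$$\mathrm W_2(\tilde q,q_{\rm QP})\ge c_1N^{1/6},\qquad \mathrm W_2(\tilde q,q_{\rm EP})\le c_2$$
*in the Euclidean norm.*

*Proof.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and take $\ell=\Phi(f_1)$. The tilted marginal of $f_1$ has density $2\phi\Phi$ and variance $v=1-1/\pi$. Its QP variance is $v-\Delta$, where $\Delta>0$ by Theorem 1 with $N=1$.

Put $n=N-1$ and $\rho=n^{-1/6}$. First let the other $n$ inputs coincide, at a point whose kernel correlation with $x_1$ is $\rho$. Under each of $\tilde q$, $q_{\rm EP}$ and $q_{\rm QP}$, their common latent value is $g=\rho f_1+\sqrt{1-\rho^2}\,Z$, with $Z$ standard normal and independent of $f_1$.

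The variances of $g$ under $\tilde q$ and $q_{\rm QP}$ are at most one and differ by $\rho^2\Delta$. The univariate $L_2$ WD is at least the difference of standard deviations. Hence
$$\mathrm W_2(\tilde q,q_{\rm QP})\ge\sqrt n\,\rho^2\Delta/2=n^{1/6}\Delta/2 .$$

Next write $d\tilde q/dq_{\rm EP}=1+u(f_1)$. The number $\chi=\mathbb E_{q_{\rm EP}}u^2$ does not depend on $n$, and it is finite because $v>1/2$. By moment matching, $u$ is orthogonal to all polynomials of degree at most two. Under $q_{\rm EP}$ the pair $(f_1,g)$ is Gaussian, with correlation $\theta\le\rho$. Conditioning on $g$ multiplies the Hermite coefficient of degree $j$ by $\theta^j$. So the $\chi^2$ divergence between the two laws of $g$ is at most $\rho^6\chi$, and the same bound holds for their KL divergence.

Talagrand's inequality [13] states that $\mathrm W_2^2(\mu,\nu)\le2s^2\,\mathrm{KL}(\mu\|\nu)$ when $\nu$ is a univariate Gaussian of variance $s^2$. We can therefore couple the two laws of $g$ at cost at most $2\rho^6\chi$. Any extension of this coupling to $f_1$ adds at most $4v\le4$. Thus $\mathrm W_2^2(\tilde q,q_{\rm EP})\le2\chi+4$.

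Finally, each of the three distributions is the law of $f_1Ke_1+\xi$, with an independent $\xi\sim\mathcal N(0,K-Ke_1e_1^{\mathsf T}K)$. This law is $\mathrm W_2$-continuous in $K$. A small perturbation therefore makes the inputs distinct and preserves both bounds up to constants. ∎

## 7 Conclusions

A Wasserstein distance has the locality property exactly when the regression projector of the cavity is a contraction in the ground norm. The Mahalanobis norm of the current approximation always qualifies, which justifies QP and extends it to all orders and site dimensions. For coordinate sites, the Euclidean norm qualifies only when the site variable is independent of the others.

**Limitations and Future Work.** Our results concern a single update. They do not address convergence, or the comparison of EP and QP variances at fixed points raised in [4]. Theorem 1 shows failure for every non-Gaussian scalar tilt, whereas for general norms and orders Theorem 2 shows failure only for some likelihoods. We do not know the best constant in (1) for $p>1$.

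## References

[1] M. Opper and O. Winther. Gaussian processes for classification: mean-field algorithms. *Neural Computation*, 2000.

[2] T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

[3] M. Seeger. Expectation propagation for exponential families. Technical report, 2005.

[4] R. Zhang, C. J. Walder, E. V. Bonilla, M.-A. Rizoiu and L. Xie. Quantile propagation for Wasserstein-approximate Gaussian processes. *NeurIPS*, 2020. arXiv:1912.10200.

[5] J. Backhoff Veraguas, M. Beiglböck, Y. Lin and A. Zalashko. Causal transport in discrete time and applications. arXiv:1606.04062.

[6] B. Muzellec and M. Cuturi. Subspace detours: building transport plans that are optimal on subspace projections. arXiv:1905.10099.

[7] E. del Barrio, J. A. Cuesta-Albertos, C. Matrán and J. M. Rodríguez-Rodríguez. Tests of goodness of fit based on the $L_2$-Wasserstein distance. *Annals of Statistics*, 1999.

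[8] B. Wang and P. Wei. Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355.

[9] M. C. Brennan, D. Bigoni, O. Zahm, A. Spantini and Y. Marzouk. Greedy inference with structure-exploiting lazy maps. arXiv:1906.00031.

[10] R. Baptista, B. Hosseini and A. W. Hsu. Approximating measures on function spaces: transport and truncation. arXiv:2609.17802.

[11] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[12] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

## Appendix A. Proof of the Covariance Difference

We first describe the directions in which the optimal displacement is constant.

**Lemma 1.** *Let $\tilde q$ be as in Theorem 1, and let $\nu=\mathcal N(m',\Sigma)$ be any Gaussian with $\Sigma\succ0$. Couple $X\sim\tilde q$ and $Y\sim\nu$ optimally, and put $R=X-Y$. If $u^{\mathsf T}R$ is almost surely constant, then $b^{\mathsf T}u=0$ and*
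$$(S^{-1}u)^{\mathsf T}R=u^{\mathsf T}(\Sigma^{-1}-S^{-1})Y+\mathrm{const}\quad\text{almost surely.}\tag{2}$$

*Proof.* Take $\varphi$ from Proposition 1. Write $T=\nabla\varphi$, and let $T^*$ be a measurable version of $\nabla\varphi^*$. Since $\nu$ has a positive density, $\varphi$ is finite everywhere and hence locally Lipschitz.

The function $\psi(y)=\varphi(y)-|y|^2/2$ has $\partial_u\psi=c$ almost everywhere, for a constant $c$. Thus $\psi(y+tu)=\psi(y)+ct$ for all $y$ and $t$. Differentiating gives $T(y+tu)=T(y)+tu$ for almost every $y$. For bounded measurable $g$, the Gaussian shift formula now yields
$$\mathbb Eg(X+tu)=\mathbb Eg(T(Y+tu))=\mathbb E\Big[g(X)\exp\big(tu^{\mathsf T}\Sigma^{-1}(Y-m')-\tfrac{t^2}2u^{\mathsf T}\Sigma^{-1}u\big)\Big].$$
Substitute $Y=T^*(X)$, compare densities, and divide by $\gamma(x-tu)$. For each $t$ and almost every $x$ we obtain
$$\ell(b^{\mathsf T}x-t\,b^{\mathsf T}u)=\ell(b^{\mathsf T}x)\exp\big(tA(x)-\tfrac{t^2}2u^{\mathsf T}(\Sigma^{-1}-S^{-1})u\big),\tag{3}$$
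where $A(x)=u^{\mathsf T}\Sigma^{-1}(T^*(x)-m')-u^{\mathsf T}S^{-1}(x-m)$.

By Fubini's theorem, for $\tilde q$-almost every $x$, equation (3) holds for almost every $t$, and $0<\ell(b^{\mathsf T}x)<\infty$. If $b^{\mathsf T}u\ne0$, a single such $x$ shows that $\ell$ is almost everywhere the exponential of a quadratic. Then $\tilde q$ is Gaussian, a contradiction. So $b^{\mathsf T}u=0$, and the exponent in (3) vanishes for almost every $t$. Hence $A(X)=0$ almost surely, which is (2). ∎

**Proof of Theorem 1.** Translate so that $\tilde q$ has mean zero. Let $\nu$ be a nearest Gaussian, let $(X,Y)$ be an optimal coupling, and put $R=X-Y$.

*Step 1: normal equations.* Every affine image of $Y$ is Gaussian. So $Y$ is a least-squares predictor of $X$ among affine functions of $Y$, and
$$\mathbb ER=0,\qquad\mathbb E[RY^{\mathsf T}]=0,\qquad C-\Sigma=\mathbb E[RR^{\mathsf T}]\succeq0 .\tag{4}$$

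*Step 2: $\Sigma\succ0$.* Suppose $\Sigma u=0$ with $|u|=1$, and let $X'=X-(u^{\mathsf T}X)u$. The cost equals $\mathbb E|X'-Y|^2+\mathbb E(u^{\mathsf T}X)^2$. Keep $(X',Y)$ and draw an independent standard normal $Z$. Redefine $u^{\mathsf T}X$ as the $\Phi(Z)$-quantile of its conditional law given $X'$. This preserves the law of $X$ and the cost.

The conditional law has a density, so the quantile is nondecreasing and nonconstant in $Z$. Hence $\mathbb E[Zu^{\mathsf T}X]>0$. Replacing $Y$ by the Gaussian vector $Y+\varepsilon Zu$ changes the cost by $\varepsilon^2-2\varepsilon\,\mathbb E[Zu^{\mathsf T}X]$. This is negative for small $\varepsilon>0$, a contradiction.

*Step 3: $\operatorname{range}(C-\Sigma)\subseteq\mathcal K$.* Let $\Pi$ be the orthogonal projector onto $\mathcal K$. Since $\mathcal K$ is $S$-invariant and contains $b$, the measure $\tilde q$ is the product of a law on $\mathcal K$ and a Gaussian on $\mathcal K^\perp$. The product of that Gaussian with the law of $\Pi Y$ is a Gaussian at squared distance at most $\mathbb E|\Pi R|^2$ from $\tilde q$. Optimality of $\nu$ forces $R=\Pi R$ almost surely.

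*Step 4: $\operatorname{range}(C-\Sigma)\supseteq\mathcal K$.* Let $U=\ker(C-\Sigma)$. By (4), $U$ consists of the vectors $u$ with $u^{\mathsf T}R=0$ almost surely. For such $u$, Lemma 1 shows that $u\perp b$ and that $(S^{-1}u)^{\mathsf T}R$ is an affine function of $Y$. By (4) this variable is also orthogonal to all affine functions of $Y$, so it vanishes. Thus $S^{-1}U\subseteq U$, and by dimension $SU=U$. So $U^\perp$ is $S$-invariant and contains $b$, which gives $U^\perp\supseteq\mathcal K$. ∎

**Remark.** Take $\nu=\gamma$ in Lemma 1. The right side of (2) is then constant, so $\ker\operatorname{Cov}(R)$ is $S$-invariant and orthogonal to $b$. Also $R\in\mathcal K$, because $\gamma$ and $\tilde q$ are products with the same factor on $\mathcal K^\perp$. The optimal displacement from a Gaussian to any non-Gaussian scalar tilt of it therefore spans exactly $\mathcal K$.

## Appendix B. Proof of the Locality Theorem

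We translate so that $m=0$, and write $\gamma_H=\mathcal N(0,\Gamma)$, where $\Gamma$ has range $H$. The implication (b)⇒(c) is immediate.

### B.1 Sufficiency

Let $\beta$ be a nearest Gaussian to $\alpha$ within $V$, and put $d=\mathrm W_p(\alpha,\beta)$. For any Gaussian $\nu$, its image $P\nu$ is a Gaussian on $V$, and
$$\mathrm W_p(\tilde q,\beta*\gamma_H)\le d\le\mathrm W_p(\alpha,P\nu)\le\|P\|\,\mathrm W_p(\tilde q,\nu).$$
For the first inequality, add the same independent $\xi\sim\gamma_H$ to both sides of a coupling. For the last, apply $P$ to a coupling. This proves (1) and (a)⇒(b).

Now assume (a) and strict convexity. Let $\nu$ be a nearest Gaussian, let $(X,Y)$ be an optimal coupling, and put $R=X-Y$. Then
$$d^p\le\mathbb E\|PR\|^p\le\mathbb E\|R\|^p=d^p,$$
so $\|PR\|=\|R\|$ almost surely. Wherever $R\ne PR$, strict convexity would give
$$\|PR\|=\big\|P\tfrac{R+PR}2\big\|\le\big\|\tfrac{R+PR}2\big\|<\|R\|.$$
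Hence $R\in V$ almost surely, and $\xi=(I-P)X=(I-P)Y$.

Given $\xi$, the vector $PX$ has law $\alpha$. The vector $PY$ has a conditional Gaussian law $\beta_\xi$, with fixed covariance and with mean affine in $\xi$. Therefore
$$d^p=\mathbb E\|PR\|^p\ge\mathbb E\,\mathrm W_p^p(\alpha,\beta_\xi)\ge d^p,$$
and $\mathrm W_p(\alpha,\beta_\xi)=d$ almost surely. In particular, the mean of $\beta_\xi$ stays within $d$ of the mean of $\alpha$. A bounded affine function of a Gaussian vector is constant. So $\beta_\xi$ does not depend on $\xi$, and $\nu$ is a marginal update.

### B.2 Reduction of Necessity

For any law $\alpha$ on $V$ with a finite $p$th moment, define
$$\operatorname{gap}(\alpha)=\inf_{\nu\ \rm local}\mathrm W_p(\alpha*\gamma_H,\nu)-\inf_{\nu\ \rm Gaussian}\mathrm W_p(\alpha*\gamma_H,\nu).$$
This function is 2-Lipschitz in $\mathrm W_p$.

Laws with smooth compactly supported densities on $V$ are dense in $\mathrm W_p$. Each arises from a smooth compactly supported likelihood $\ell_0$. Replacing $\ell_0$ by $\ell_0+\varepsilon$ mixes the law with a Gaussian, with a weight that vanishes as $\varepsilon\to0$. A constant multiple of $\ell_0+\varepsilon$ takes values in $(0,1)$. So the laws that occur in (c) are dense as well.

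To prove (c)⇒(a), it thus suffices to assume $\|P\|>1$ and find any $\alpha$, possibly singular, with a positive gap.

### B.3 Necessity for $p>1$

We use a rare, distant outlier. Dilating $\gamma_H$ reduces the cost of reaching it to first order, while local Gaussians gain only to second order.

*Step 1: geometry.* Since $\|P\|>1$, there are $v\in V$ and $h\in H$ with $\|v\|=1>\|v+h\|$. Let
$$\mathcal F=\{\lambda:\ \lambda^{\mathsf T}v=1,\ \ |\lambda^{\mathsf T}x|\le\|x\|\text{ for all }x\}$$
be the subdifferential of the norm at $v$. It is nonempty, compact and convex. Each $\lambda\in\mathcal F$ has $\lambda^{\mathsf T}h<0$, so it does not vanish on $H$. Hence
$$\sigma^2=\min_{\lambda\in\mathcal F}\lambda^{\mathsf T}\Gamma\lambda>0 .$$
Fix a minimizer $\lambda$ and put $z=\Gamma\lambda/\sigma$. First-order optimality gives $\lambda'^{\mathsf T}z\ge\sigma$ for all $\lambda'\in\mathcal F$, with equality at $\lambda$. The directional derivative of the norm is therefore
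$$\lim_{t\downarrow0}\frac{\|v-tz\|-1}t=\max_{\lambda'\in\mathcal F}(-\lambda'^{\mathsf T}z)=-\sigma.\tag{5}$$

Fix $\kappa>0$. For small $\delta>0$, set $\omega=\sqrt{2\log(1/\delta)}$ and define $L$ by $p\delta L^{p-1}\omega=\kappa$. As $\delta\to0$, we have $\omega\to\infty$ and $\omega/L\to0$. Let $\mu_\delta$ be the law of
$$X=JLv+\xi,$$
where $J\sim\mathrm{Bernoulli}(\delta)$ and $\xi\sim\gamma_H$ are independent. Both $J$ and $\xi$ are functions of $X$.

*Step 2: lower bound for local Gaussians.* Couple $X$ arbitrarily with a local Gaussian vector $Y$, and put $s^2=\mathbb E\|PY\|^2$. By locality, $\lambda^{\mathsf T}Y$ has mean at most $s$ and variance at most $\sigma^2+s^2$.

If $Z$ is standard normal and $\mathcal E$ is an event of probability $\delta$, Jensen's inequality gives $\exp(\omega\,\mathbb E[Z|\mathcal E])\le e^{\omega^2/2}/\delta=e^{\omega^2}$. So $\mathbb E[Z|\mathcal E]\le\omega$, and
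$$\mathbb E[J\lambda^{\mathsf T}Y]\le\delta\big(s+\omega\sqrt{\sigma^2+s^2}\big).$$
Convexity gives $\|Lv+x\|^p\ge L^p+pL^{p-1}\lambda^{\mathsf T}x$ for all $x$. Since $\mathbb E[J\xi]=0$, it follows that
$$\mathbb E\big[J\|X-Y\|^p\big]\ge\delta L^p-\kappa\sqrt{\sigma^2+s^2}-\kappa s/\omega.\tag{6}$$

On $\{J=0\}$ we have $\|X-Y\|\ge\|PY\|/\|P\|$. Every Gaussian vector $G$ satisfies $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$. Hence $\mathbb E\|PY\|^4\le C_0s^4$, with $C_0$ depending only on the norm. The Paley–Zygmund inequality gives $\Pr(\|PY\|^2\ge s^2/2)\ge1/(4C_0)$. For $\delta\le1/(8C_0)$ we obtain
$$\mathbb E\big[(1-J)\|X-Y\|^p\big]\ge cs^p,\qquad c=\frac{1}{8C_0(\sqrt2\,\|P\|)^p}.\tag{7}$$
Adding (6) and (7),
$$\mathbb E\|X-Y\|^p-\delta L^p+\kappa\sigma\ \ge\ cs^p-\kappa\min\{s,\,s^2/(2\sigma)\}-\kappa s/\omega .$$
For $\omega\ge1$, the right side is nonnegative unless $s\le s_0=(2\kappa/c)^{1/(p-1)}$. It is therefore always at least $-\kappa s_0^2/(2\sigma)-\kappa s_0/\omega$. With a constant $c'$ independent of $\kappa$, this proves
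$$\liminf_{\delta\to0}\Big(\inf_{\nu\ \rm local}\mathrm W_p^p(\mu_\delta,\nu)-\delta L^p+\kappa\sigma\Big)\ge-c'\kappa^{1+2/(p-1)}.\tag{8}$$

*Step 3: a better Gaussian.* Let $\xi'\sim\gamma_H$ and $Y=(1+\eta)\xi'$, with $\eta>0$. The variable $Z=\lambda^{\mathsf T}\xi'/\sigma$ is standard normal, and $\xi'-Zz$ is independent of $Z$. Let $J$ be the indicator of $\mathcal E=\{Z>\Phi^{-1}(1-\delta)\}$. Define $\xi$ as follows.

- On $\mathcal E$, draw $\xi$ afresh from $\gamma_H$.
- Off $\mathcal E$, toss an independent coin. With probability $1-\delta$ set $\xi=\xi'$. Otherwise draw $\xi$ afresh from the law of $\xi'$ given $\mathcal E$.

In both cases the conditional law of $\xi$ is $\gamma_H$, so $X=JLv+\xi$ has law $\mu_\delta$. Also $\Pr(\xi\ne\xi')\le2\delta$, so $\mathbb E\|\xi-\xi'\|^p\to0$ by Hölder's inequality. Writing $M=\mathbb E\|\xi\|^p$, we get
$$\limsup_{\delta\to0}\mathbb E\big[(1-J)\|X-Y\|^p\big]\le M\eta^p .$$

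Put $t=\omega/L$ and $w=(\xi-(1+\eta)\xi')/\omega$. Conditionally on $\mathcal E$, the Gaussian tail estimate gives $Z/\omega\to1$ in every $L^r$ with $r<\infty$. Hence $w\to w_0=-(1+\eta)z$ in the same sense. For $t\le1$,
$$t^{-1}\big|\|v+tw\|^p-\|v+tw_0\|^p\big|\le p\,(1+\|w\|+\|w_0\|)^{p-1}\|w-w_0\| .$$
Together with (5) and $\delta L^pt=\kappa/p$, this gives
$$\mathbb E\big[J\|X-Y\|^p\big]-\delta L^p=\frac\kappa p\,\mathbb E\Big[\frac{\|v+tw\|^p-1}t\,\Big|\,\mathcal E\Big]\longrightarrow-\kappa(1+\eta)\sigma .$$
Choose $\eta=(\kappa\sigma/(2M))^{1/(p-1)}$. With a constant $c''>0$ independent of $\kappa$,
$$\limsup_{\delta\to0}\Big(\inf_{\nu\ \rm Gaussian}\mathrm W_p^p(\mu_\delta,\nu)-\delta L^p+\kappa\sigma\Big)\le M\eta^p-\kappa\sigma\eta=-c''\kappa^{1+1/(p-1)}.\tag{9}$$

For small $\kappa$, the right side of (9) is strictly below that of (8). Fix such a $\kappa$. The gap is then positive for small $\delta$.

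### B.4 Necessity for $p=1$

Here we use a narrow law whose nearest Gaussian has a different mean. That difference is cheaper to realize in a direction outside $V$.

*Step 1: geometry.* Choose $w$ with $\|w\|=1$ and $\|Pw\|=\|P\|$. Put $v=Pw$ and $h=w-v\in H\setminus\{0\}$. Take $\lambda_0$ of dual norm one with $\lambda_0^{\mathsf T}v=\|v\|$, and set $\lambda=P^{\mathsf T}\lambda_0/\|P\|$. Then $\lambda$ vanishes on $H$, $\lambda^{\mathsf T}v=1$, and
$$|\lambda^{\mathsf T}x|\le\|x\|\ \text{ on }\mathbb R^N,\qquad\|P\|\,|\lambda^{\mathsf T}x|\le\|x\|\ \text{ on }V.\tag{10}$$

*Step 2: a univariate law.* Let $Z$ be standard normal and $z_0=\Phi^{-1}(3/4)$. Take a bounded, even, $\tfrac12$-Lipschitz function $r$ that is positive for $|z|<z_0$ and negative for $|z|>z_0$. Put $\bar r=\mathbb Er(Z)$ and $D=\mathbb E|r(Z)|$. Scaling down the negative part of $r$ makes $\bar r/D$ as close to one as we wish. We arrange that $\|P\|\,\bar r>D$.

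The map $T(z)=z+r(z)$ is increasing. For $s\ge0$, the $L_1$ WD between the law of $T(Z)$ and $\mathcal N(a,s^2)$ is therefore
$$\Psi(a,s)=\mathbb E|T(Z)-a-sZ| .$$
The variable $g=\operatorname{sgn}r(Z)$ satisfies $\mathbb Eg=\mathbb E[gZ]=0$. Hence $\Psi(a,s)\ge\mathbb E[g\,(T(Z)-a-sZ)]=D$. By continuity, equality requires $T(z)-a-sz$ to vanish at both $\pm z_0$, which means $(a,s)=(0,1)$. Since $\Psi$ is continuous and coercive,
$$D'=\min_{a\in\mathbb R,\ s\ge0}\max\big\{\Psi(a,s),\ \|P\|\,|\bar r-a|\big\}>D .$$
Let $\mu_\varepsilon$ be the law of $X=\varepsilon T(Z)v+\xi$, with $\xi\sim\gamma_H$ independent of $Z$.

*Step 3: lower bound for local Gaussians.* Let $Y$ be local, with $\lambda^{\mathsf T}Y\sim\mathcal N(\varepsilon a,\varepsilon^2s^2)$. Then $\mathbb EX-\mathbb EY\in V$. Apply the first bound in (10) to $X-Y$ and the second to its mean. For every coupling,
$$\mathbb E\|X-Y\|\ge\varepsilon\max\big\{\Psi(a,s),\ \|P\|\,|\bar r-a|\big\}\ge\varepsilon D'.\tag{11}$$

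*Step 4: a better Gaussian.* Put $\zeta=\xi-\varepsilon(r(Z)-\bar r)h$. We replace the pair $(Z,\zeta)$ by a nearby pair of independent Gaussians.

Given $Z$, the law of $\zeta$ is a translate of $\gamma_H$ within $H$, by a vector that is uniformly $O(\varepsilon)$. So the law of $(Z,\zeta)$ tends in total variation to $\mathcal N(0,1)\otimes\gamma_H$. Its total variation distance to the product of its own marginals therefore tends to zero. Conditionally on $\zeta$, couple $Z$ maximally with a standard normal $Z'$. Then $Z'$ is independent of $\zeta$, and
$$\mathbb E|Z-Z'|\le2\Pr(Z\ne Z')^{1/2}\to0 .$$

Next write $\xi=Gh+\xi_0$. Here $G$ is a nondegenerate scalar Gaussian, and $\xi_0$ is an independent Gaussian vector in a complement of $h$ in $H$. Then $\zeta=G_\varepsilon h+\xi_0$, where $G_\varepsilon=G-\varepsilon(r(Z)-\bar r)$. If $F$ is the distribution function of $G$, that of $G_\varepsilon$ is
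$$F_\varepsilon(x)=\mathbb EF\big(x+\varepsilon(r(Z)-\bar r)\big)=F(x)+O(\varepsilon^2),$$
uniformly in $x$, because $r(Z)-\bar r$ is bounded and centered.

Let $\theta_\varepsilon=F^{-1}\circ F_\varepsilon$. By monotonicity of $F$, we have $|\theta_\varepsilon(x)-x|\le2\varepsilon\sup|r|$ everywhere. By the last display, $\theta_\varepsilon(x)-x=O(\varepsilon^2)$ on compact sets. Since the $G_\varepsilon$ are tight, $\mathbb E|\theta_\varepsilon(G_\varepsilon)-G_\varepsilon|=o(\varepsilon)$. Thus $\xi'=\theta_\varepsilon(G_\varepsilon)h+\xi_0$ has law $\gamma_H$ and satisfies $\mathbb E\|\zeta-\xi'\|=o(\varepsilon)$. It is a function of $\zeta$, so it is independent of $Z'$.

The vector $Y=\varepsilon Z'v+\xi'-\varepsilon\bar rh$ is therefore Gaussian, and
$$X-Y=\varepsilon r(Z)w+\varepsilon(Z-Z')v+(\zeta-\xi').$$
As $\|w\|=1$, we conclude that
$$\inf_{\nu\ \rm Gaussian}\mathrm W_1(\mu_\varepsilon,\nu)\le\varepsilon D+o(\varepsilon).\tag{12}$$
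By (11) and (12), the gap is positive for small $\varepsilon$. This completes the proof of (c)⇒(a).

*Step 5: optimality of the constant.* There is nothing to prove if $\|P\|=1$. Otherwise let $k=1$ in the construction above. The law of $\varepsilon T(Z)v$ has a density on $V$, so $\mu_\varepsilon$ comes from an admissible likelihood. Its marginal update has $(a,s)=(0,1)$. By (11), that update is at distance at least $\varepsilon\|P\|\bar r$ from $\mu_\varepsilon$. Compare with (12), let $\varepsilon\to0$, and then let $\bar r/D\to1$. This shows that no constant below $\|P\|$ is possible in (1). ∎
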